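\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof and sharp constants for the error bound\\
of the truncated singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near a matrix of rank $r$, the truncated singular value decomposition of order $r$ acts to first order as a linear projection. Vu, Chunikhina, and Raich proved that the error of this approximation is at most $c\norm{\bm\Delta}_F^2/\sigma_r$ for every perturbation $\bm\Delta$, where $\sigma_r$ is the least positive singular value of the unperturbed matrix. They showed that the best constant satisfies $1+1/\sqrt2\le c\le 4(1+\sqrt2)$, and that the error is also at most $2(1+\sqrt2)\norm{\bm\Delta}_F$. This paper gives a short proof of their theorem. First, we write the error as a sum of two orthogonal terms. Second, we control both terms with one estimate, which needs only the Eckart--Young theorem and involves no case distinction. The same argument gives $c=1+1/\sqrt2$, as those authors conjectured, and the optimal constant $\sqrt2$ in the linear bound.
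\end{abstract}

\section{Introduction}

The truncated singular value decomposition (TSVD) sends a matrix to a nearest matrix of rank at most $r$ \cite{EY}. It is a basic step in low-rank denoising and in hard-thresholding methods for matrix recovery \cite{JMD}. Since the map is nonlinear, such methods are often analyzed through its linearization. The subject of this paper is the error made in doing so.

The classical tools for this question are the $\sin\Theta$ theorems of Davis and Kahan \cite{DK} from 1970 and of Wedin \cite{Wedin} from 1972, which control the rotation of a subspace in terms of a spectral gap. For an unperturbed matrix of rank $r$, Luo, Han, and Zhang \cite{LHZ} later obtained a $\sin\Theta$ bound that places no restriction on the perturbation. A second line of work treats the TSVD as the projection onto the manifold of rank-$r$ matrices. Its derivative at a point of the manifold is the projection onto the tangent space \cite{AM}, and Feppon and Lermusiaux \cite{FL} computed the derivative off the manifold as well. In the same geometric setting, Wei \textit{et al.} \cite[Lemma~4.1]{WCCL} gave a quadratic bound on the distance from one rank-$r$ matrix to the tangent space at another.

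In 2020, Vu, Chunikhina, and Raich \cite[Theorem~3]{VCR} proved, as their main result, a bound on the linearization error that is valid for all perturbations. They placed the best constant between $1+1/\sqrt2\approx1.71$ and $4(1+\sqrt2)\approx9.66$, and conjectured that the lower value is correct \cite[Remark~3]{VCR}. More recently, Huang \cite[Lemma~3.1]{Huang} gave an estimate in unitarily invariant norms. That estimate assumes that the spectral norm of the perturbation is below half the least positive singular value, so it does not contain the global bound. We know of no earlier proof of the conjecture.

In this paper, we prove the theorem of \cite{VCR} by an argument of less than a page. The argument treats small and large perturbations alike, and it yields the quadratic and the linear bound together. Moreover, both bounds come out with their best constants, which settles the conjecture.

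\section{Notation and definitions}

We write $\norm{\cdot}_F$ for the Frobenius norm and $\norm{\cdot}_2$ for the spectral norm. The inequalities $\norm{\bm A}_2\le\norm{\bm A}_F$ and $\norm{\bm A\bm B}_F\le\min\{\norm{\bm A}_2\norm{\bm B}_F,\norm{\bm A}_F\norm{\bm B}_2\}$ are used without comment. If $\bm W$ has orthonormal columns, then $\bm P_{\bm W}=\bm W\bm W^T$ is the orthogonal projector onto their span.

Throughout, $\bm X\in\R^{m\times n}$ has rank $r$ and positive singular values $\sigma_1\ge\dots\ge\sigma_r$, where $1\le r<\min\{m,n\}$.\footnote{If $r=\min\{m,n\}$, the truncation and its linearization are both the identity, and there is no error to bound.} The perturbation $\bm\Delta\in\R^{m\times n}$ is arbitrary, and $\tilde{\bm X}=\bm X+\bm\Delta$.

\begin{definition}\label{def:svd}
Fix any singular value decompositions (SVDs)
\[
\bm X=\begin{bmatrix}\bm U_1&\bm U_2\end{bmatrix}
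\begin{bmatrix}\bm\Sigma_1&\bm 0\\ \bm 0&\bm 0\end{bmatrix}
\begin{bmatrix}\bm V_1^T\\ \bm V_2^T\end{bmatrix},
\qquad
\tilde{\bm X}=\begin{bmatrix}\tilde{\bm U}_1&\tilde{\bm U}_2\end{bmatrix}
\begin{bmatrix}\tilde{\bm\Sigma}_1&\bm 0\\ \bm 0&\tilde{\bm\Sigma}_2\end{bmatrix}
\begin{bmatrix}\tilde{\bm V}_1^T\\ \tilde{\bm V}_2^T\end{bmatrix},
\]
in which the outer factors are orthogonal, the singular values are nonincreasing, and $\bm\Sigma_1,\tilde{\bm\Sigma}_1\in\R^{r\times r}$. The left and right singular vectors of $\bm X$ are denoted by $\bm u_i$ and $\bm v_i$. The changes in the projectors are
\[
\bm\delta_U=\bm P_{\tilde{\bm U}_2}-\bm P_{\bm U_2},\qquad
\bm\delta_V=\bm P_{\tilde{\bm V}_2}-\bm P_{\bm V_2}.
\]
\end{definition}

\begin{definition}\label{def:R}
The $r$-TSVD of $\tilde{\bm X}$ is $\mathcal P_r(\tilde{\bm X})=\tilde{\bm U}_1\tilde{\bm\Sigma}_1\tilde{\bm V}_1^T$. The part that it discards is
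\begin{equation}\label{eq:N}
\bm N=\tilde{\bm X}-\mathcal P_r(\tilde{\bm X})
=\bm P_{\tilde{\bm U}_2}\tilde{\bm X}
=\tilde{\bm X}\bm P_{\tilde{\bm V}_2},
\end{equation}
and the residual of its first-order approximation about $\bm X$ is
\begin{equation}\label{eq:R}
\bm R_{\bm X}(\bm\Delta)
=\mathcal P_r(\tilde{\bm X})-\bigl(\bm X+\bm\Delta-\bm P_{\bm U_2}\bm\Delta\bm P_{\bm V_2}\bigr)
=\bm P_{\bm U_2}\bm\Delta\bm P_{\bm V_2}-\bm N .
\end{equation}
\end{definition}

\noindent When the $r$-th and $(r+1)$-th singular values of $\tilde{\bm X}$ coincide, these matrices may depend on the chosen SVD. All upper bounds below hold for every choice.

\section{Preliminaries}

The only result that our proof quotes is the optimality of the truncation, due to Eckart and Young.

\begin{proposition}[\cite{EY}]\label{pro:EY}
If $\bm Y\in\R^{m\times n}$ has rank at most $r$, then $\norm{\bm N}_F\le\norm{\tilde{\bm X}-\bm Y}_F$.
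\end{proposition}

\noindent For comparison, we also record the theorem to be reproved. Neither it nor any lemma of \cite{VCR} is used below.

\begin{proposition}[{\cite[Theorem~3]{VCR}}]\label{pro:VCR}
The least constant $c$ for which
\begin{equation}\label{eq:old1}
\norm{\bm R_{\bm X}(\bm\Delta)}_F\le\frac{c}{\sigma_r}\norm{\bm\Delta}_F^2
\end{equation}
always holds satisfies $1+1/\sqrt2\le c\le4(1+\sqrt2)$. In addition,
\begin{equation}\label{eq:old2}
\norm{\bm R_{\bm X}(\bm\Delta)}_F\le
2(1+\sqrt2)\norm{\bm\Delta}_F\min\Bigl\{\frac{2}{\sigma_r}\norm{\bm\Delta}_F,\,1\Bigr\}.
\end{equation}
\end{proposition}

\section{Sharp error bounds for the $r$-TSVD}

Our result is the following sharp form of Proposition~\ref{pro:VCR}.

\begin{theorem}\label{thm:main}
Suppose that $\bm X\in\R^{m\times n}$ has rank $r$. For every $\bm\Delta\in\R^{m\times n}$ and every SVD of $\bm X+\bm\Delta$,
\begin{equation}\label{eq:main}
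\norm{\bm R_{\bm X}(\bm\Delta)}_F\le
\min\biggl\{\Bigl(1+\frac1{\sqrt2}\Bigr)\frac{\norm{\bm\Delta}_F^2}{\sigma_r},\ \sqrt2\,\norm{\bm\Delta}_F\biggr\}.
\end{equation}
For each such $\bm X$, neither of the constants $1+1/\sqrt2$ and $\sqrt2$ can be lowered.
\end{theorem}

\noindent Appendix~\ref{apdx:main} contains the proof. The theorem shows that $c=1+1/\sqrt2$ in \eqref{eq:old1}. It also implies \eqref{eq:old2}, because $1+1/\sqrt2<4(1+\sqrt2)$ and $\sqrt2<2(1+\sqrt2)$. Thus it gives all of Proposition~\ref{pro:VCR}, together with the conjecture in \cite[Remark~3]{VCR}.

\begin{remark}
The proof in \cite[Appendix~E]{VCR} starts from the identity
\[
-\bm R_{\bm X}(\bm\Delta)=\bm\delta_U\bm X\bm\delta_V
+\bm P_{\bm U_2}\bm\Delta\bm\delta_V
+\bm\delta_U\bm\Delta\bm P_{\tilde{\bm V}_2}
\]
and estimates the three terms separately. This takes the inequalities of Weyl and Mirsky, the pseudo-inverses of $\bm X$ and $\mathcal P_r(\tilde{\bm X})$, a case distinction at $\norm{\bm\Delta}_2=\sigma_r/2$, and a second round of estimates for \eqref{eq:old2}. Our proof needs none of these. Its starting point is that the first and third terms add up to $\bm\delta_U\bm N$, which is orthogonal to the second term. The bounds for the two remaining terms are exchanged by transposition, so only one of them has to be estimated.
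\end{remark}

\begin{remark}
Two other ingredients come from earlier work. Comparing $\tilde{\bm X}$ with $\bm P_{\bm U_1}\tilde{\bm X}$ in the Eckart--Young theorem, and reading off a subspace bound from $\bm X\bm P_{\tilde{\bm V}_2}$, are steps found in Luo, Han, and Zhang \cite[proofs of Theorems~2 and~5]{LHZ}. Our variant \eqref{eq:angle} keeps the factor $\bm P_{\bm U_1}$, so that it involves two complementary blocks of $\bm\Delta$. This is what produces the sharp constant. The perturbations that show sharpness are those of \cite[Appendix~E]{VCR}, taken at their limiting parameter values.
\end{remark}

\section{Conclusion}

We derived the global error bound for the linearized $r$-TSVD from one orthogonal splitting and one subspace estimate, and obtained the best constants in both its quadratic and its linear form. The argument relies on the Frobenius norm and on $\bm X$ having rank exactly $r$. It therefore leaves two questions unanswered: (i) what the best constants are in other unitarily invariant norms; and (ii) what form a global bound should take when $\bm X$ has larger rank, a problem raised in \cite{VCR}.

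\appendix

\section{Auxiliary lemma}

The following formula for the distance between two subspaces is standard (see, e.g., \cite[Section~2.5]{GVL}). We include its proof for completeness.

\begin{lemma}\label{lem:proj}
In the setting of Definition~\ref{def:svd}, $\norm{\bm\delta_V}_2=\norm{\bm V_1^T\tilde{\bm V}_2}_2\le1$.
\end{lemma}

\begin{proof}
The blocks $\bm C_{ij}=\bm V_i^T\tilde{\bm V}_j$ form an orthogonal matrix, so
\[
\bm C_{12}\bm C_{12}^T=\bm I_r-\bm C_{11}\bm C_{11}^T,\qquad
\bm C_{21}^T\bm C_{21}=\bm I_r-\bm C_{11}^T\bm C_{11}.
\]
As $\bm C_{11}$ is square, these two matrices have the same eigenvalues. Hence $\norm{\bm C_{12}}_2=\norm{\bm C_{21}}_2\le1$, and the claim follows from
\[
\begin{bmatrix}\bm V_1&\bm V_2\end{bmatrix}^T\bm\delta_V
\begin{bmatrix}\tilde{\bm V}_1&\tilde{\bm V}_2\end{bmatrix}
=\begin{bmatrix}\bm 0&\bm C_{12}\\-\bm C_{21}&\bm 0\end{bmatrix}.\qedhere
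\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{apdx:main}

\subsection{Proof of the bound in (\ref{eq:main})}

Since $\bm P_{\bm U_2}\bm X=\bm 0$ and $\bm X\bm P_{\bm V_2}=\bm 0$, Proposition~\ref{pro:EY} with $\bm Y=\bm P_{\bm U_1}\tilde{\bm X}$ and with $\bm Y=\tilde{\bm X}\bm P_{\bm V_1}$ gives
\begin{equation}\label{eq:tail}
\norm{\bm N}_F\le\norm{\bm P_{\bm U_2}\bm\Delta}_F,\qquad
\norm{\bm N}_F\le\norm{\bm\Delta\bm P_{\bm V_2}}_F .
\end{equation}

First, we split the residual. By \eqref{eq:N}, $\bm P_{\bm U_2}\bm N=\bm P_{\bm U_2}\bm\Delta\bm P_{\tilde{\bm V}_2}$. Substituting $\bm N=\bm P_{\bm U_2}\bm N+\bm P_{\bm U_1}\bm N$ into \eqref{eq:R} therefore yields
\[
-\bm R_{\bm X}(\bm\Delta)=\bm P_{\bm U_2}\bm\Delta\bm\delta_V+\bm P_{\bm U_1}\bm N .
\]
The two terms have orthogonal column spaces. The second one equals $\bm\delta_U\bm N$, because $\bm P_{\tilde{\bm U}_2}\bm N=\bm N$. Using the second inequality in \eqref{eq:tail}, we obtain
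\begin{equation}\label{eq:split}
\norm{\bm R_{\bm X}(\bm\Delta)}_F^2\le\alpha^2+\beta^2,\qquad
\alpha=\norm{\bm P_{\bm U_2}\bm\Delta}_F\norm{\bm\delta_V}_2,\quad
\beta=\norm{\bm\Delta\bm P_{\bm V_2}}_F\norm{\bm\delta_U}_2 .
\end{equation}

Next, we bound $\alpha$. Let $a=\norm{\bm P_{\bm U_2}\bm\Delta}_F$ and $b=\norm{\bm P_{\bm U_1}\bm\Delta}_F$, so that $a^2+b^2=\norm{\bm\Delta}_F^2$. From Lemma~\ref{lem:proj}, the identity $\bm X=\bm P_{\bm U_1}(\tilde{\bm X}-\bm\Delta)$, and the first inequality in \eqref{eq:tail},
\begin{equation}\label{eq:angle}
\sigma_r\norm{\bm\delta_V}_2
\le\norm{\bm\Sigma_1\bm V_1^T\tilde{\bm V}_2}_2
=\norm{\bm X\bm P_{\tilde{\bm V}_2}}_2
=\norm{\bm P_{\bm U_1}\bm N-\bm P_{\bm U_1}\bm\Delta\bm P_{\tilde{\bm V}_2}}_2
\le a+b .
\end{equation}
The arithmetic--geometric mean inequality gives $2ab\le(\sqrt2-1)a^2+(\sqrt2+1)b^2$, and hence $\sigma_r\alpha\le a(a+b)\le\frac{1+\sqrt2}{2}(a^2+b^2)$. Lemma~\ref{lem:proj} also gives $\alpha\le a$. Thus
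\begin{equation}\label{eq:alpha}
\alpha\le\min\biggl\{\frac{1+\sqrt2}{2\sigma_r}\norm{\bm\Delta}_F^2,\ \norm{\bm\Delta}_F\biggr\}.
\end{equation}

Finally, transposing $\bm X$, $\bm\Delta$, and both SVDs turns $\alpha$ into $\beta$, so $\beta$ obeys the same bound. By \eqref{eq:split}, $\norm{\bm R_{\bm X}(\bm\Delta)}_F$ is at most $\sqrt2$ times the right-hand side of \eqref{eq:alpha}. This is \eqref{eq:main}. \qed

\subsection{Proof that the constants are sharp}

For $0<t\le\sigma_r$, take
\[
\bm\Delta=(t-\sigma_r)\bm u_r\bm v_r^T+t\,\bm u_{r+1}\bm v_{r+1}^T .
\]
The positive singular values of $\tilde{\bm X}$ are $\sigma_1,\dots,\sigma_{r-1},t,t$, so we may choose an SVD for which $\bm N=t\,\bm u_r\bm v_r^T$. Then \eqref{eq:R} gives $\bm R_{\bm X}(\bm\Delta)=t(\bm u_{r+1}\bm v_{r+1}^T-\bm u_r\bm v_r^T)$, and
\[
\norm{\bm R_{\bm X}(\bm\Delta)}_F=\sqrt2\,t,\qquad
\norm{\bm\Delta}_F^2=(\sigma_r-t)^2+t^2 .
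\]
For $t=\sigma_r/\sqrt2$, we get $\sigma_r\norm{\bm R_{\bm X}(\bm\Delta)}_F/\norm{\bm\Delta}_F^2=1/(2-\sqrt2)=1+1/\sqrt2$. For $t=\sigma_r$, we get $\norm{\bm R_{\bm X}(\bm\Delta)}_F/\norm{\bm\Delta}_F=\sqrt2$.

Sharpness does not depend on how the tie is broken. Subtracting $\epsilon\,\bm u_r\bm v_r^T$ from $\bm\Delta$, with $0<\epsilon<t$, makes the truncation unique, and the two ratios tend to the same values as $\epsilon\to0$. \qed

\end{document}
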